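\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amssymb, amsmath}
\usepackage{bbm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Deriving the variance of the extended Mann-Kendall statistic\\ by moving one observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended Mann-Kendall test of Nikolakopoulos, Cator and Janssen treats two observations as tied when they differ by at most a given amount. It rests on a formula for the null variance of its score, which was obtained by dividing a fourfold sum into six parts. We prove the formula in a few lines from a single symmetry: moving the last observation to the front changes the sign of its contribution to the score, but not the distribution of the score. The proof has no cases and does not use independence. It therefore also shows that the proposed variance estimator is the exact permutation variance. We then give a short and complete proof of the limit theorem for the test under contiguous alternatives.
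\end{abstract}

\section{Introduction}

\subsection{Testing for trend with imprecise measurements}
A small difference between two measurements may reflect nothing but the precision of the instrument. Motivated by European data on blood donation, \citet{ncj} proposed a test for trend that ignores such differences. Their main result (Theorem 2.1 in the arXiv version) is the exact variance of the score under the hypothesis $H_0$ that the observations $X_1,\ldots,X_n$ are iid. The purpose of this paper is to give a simpler proof of that result.

\subsection{The classical statistic}
The test of \citet{mann} uses the score $S=\sum_{i<j}{\rm sign}(X_j-X_i)$ of \citet{kendall}. For continuous observations, its variance under $H_0$ is
\begin{equation}\label{eq:classical}
\Var(S)=\frac{1}{18}n(n-1)(2n+5).
\end{equation}
A short derivation through the inversion vector is given by \citet{valz}. The numbers of earlier observations that exceed $X_2,X_3,\ldots,X_n$ are independent and uniformly distributed, so their variances can be added.

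\subsection{Ties and general scores}
This independence is lost when there are ties, and other methods are used. One can expand the square of the score and sort the terms by the way their indices overlap, as \citet{daniels} did for general antisymmetric scores under random permutation. For iid observations one can also use the projection method of \citet{hoeffding}; see \citet[Section 2.2]{janson} for an account that covers antisymmetric kernels.

The closest precursor of our argument is \citet[Section 6]{lindqvist}, who treats the classical score of independent, uniformly distributed digits. He derives a recursion in $n$ for the number of sequences with a given score and given digit frequencies, passes to second moments, notes that a cross term vanishes by symmetry, and evaluates the remaining multinomial sums. The same cancellation drives our proof. We obtain it directly, for any distribution and any antisymmetric score, without counting sequences.

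\subsection{Partially tied observations}
Fix a \textit{level of relevant difference} $d\geq0$. The extended score of \citet{ncj} is
\begin{equation}\label{eq:h}
S_{\rm ex}=\sum_{i<j}h(X_i,X_j),\qquad\mbox{where}\qquad h(x,y)=\ind{y>x+d}-\ind{y<x-d}.
\end{equation}
For $d>0$ being tied is not a transitive relation, so the sample does not fall into tied groups and the usual correction of \eqref{eq:classical} is unavailable. What remains is the antisymmetry $h(y,x)=-h(x,y)$, and this is all we will need.

Section \ref{sec:main} proves the variance formula and then treats the variance estimator and contiguous alternatives. Section \ref{sec:app} illustrates the argument on a small data set, and Section \ref{sec:disc} compares it with the other derivations.

\section{Properties of $S_{\rm ex}$}\label{sec:main}

\subsection{The variance under the null hypothesis}
Recall that $X_1,\ldots,X_n$ are \textit{exchangeable} if reordering them does not change their joint distribution. This is the case under $H_0$. Define
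\begin{align*}
\alpha_+&=\P(X_1>X_2+d,\ X_1>X_3+d), & \alpha_-&=\P(X_1<X_2-d,\ X_1<X_3-d),\\
\beta&=\P(X_1>X_2+d,\ X_1<X_3-d), & \gamma&=\P(X_1>X_2+d)=\P(X_1<X_2-d).
\end{align*}
For $n\leq2$, the terms below that involve $X_3$ have coefficient zero and are omitted.

\begin{thm}\label{thm:var}
If $X_1,\ldots,X_n$ are iid, or merely exchangeable, then $\E(S_{\rm ex})=0$ and
\[
\Var(S_{\rm ex})=\left(\frac13n^3-n^2+\frac23n\right)(\alpha_-+\alpha_+-2\beta)+(n^2-n)\gamma.
\]
\end{thm}
{\bf Proof:} Write $h_{ij}=h(X_i,X_j)$, let $S_k$ be the score of the first $k$ observations, and put $D_k=\sum_{i<k}h_{ik}$. By antisymmetry,
\begin{align*}
(X_1,\ldots,X_{k-1},X_k)&\quad\mbox{has score}\quad S_{k-1}+D_k=S_k,\\
(X_k,X_1,\ldots,X_{k-1})&\quad\mbox{has score}\quad S_{k-1}-D_k.
\end{align*}
These two sequences have the same distribution. Averaging the two scores, and then their squares, therefore gives
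\begin{equation}\label{eq:step}
\E(S_k)=\E(S_{k-1})\qquad\mbox{and}\qquad\E(S_k^2)=\E(S_{k-1}^2)+\E(D_k^2).
\end{equation}
By exchangeability, $\E(D_k^2)=(k-1)\E(h_{21}^2)+(k-1)(k-2)\E(h_{21}h_{31})$. Summing over $k$ from $S_1=0$, we obtain $\E(S_n)=0$ and
\begin{equation}\label{eq:general}
\E(S_n^2)=\frac{n(n-1)}{2}\,\E(h_{21}^2)+\frac{n(n-1)(n-2)}{3}\,\E(h_{21}h_{31}).
\end{equation}
Multiplying out the indicators in \eqref{eq:h} gives $\E(h_{21}^2)=2\gamma$ and $\E(h_{21}h_{31})=\alpha_-+\alpha_+-2\beta$. \hfill$\Box$

\medskip
The form of $h$ enters only in the last line, so \eqref{eq:general} holds for every bounded measurable antisymmetric kernel. For continuous iid observations and $d=0$, the two expectations in \eqref{eq:general} are $1$ and $\frac13$, and we recover \eqref{eq:classical}.

Note that the increments $D_k$ need not be independent, even under $H_0$. If the $X_i$ are fair coin tosses with values $0$ and $1$, and $d<1$, then $|D_2|=1$ exactly when $|D_3|=1$. Equation \eqref{eq:step} says that their variances add nonetheless.

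\subsection{The variance estimator}\label{sec:est}
Let $u_i=\#\{j:X_i>X_j+d\}$ and $v_i=\#\{j:X_i<X_j-d\}$, and let $U=\sum_iu_i=\sum_iv_i$ be the number of untied pairs. By estimating $\alpha_+$, $\alpha_-$, $\beta$ and $\gamma$ separately, \citet{ncj} arrive at the estimator and test statistic
\begin{equation}\label{eq:V}
\widehat V=\frac13\sum_{i=1}^n(u_i-v_i)^2+\frac13U,\qquad T=\frac{S_{\rm ex}}{\sqrt{\widehat V}}.
\end{equation}
We set $T=0$ if $\widehat V=0$.

The expression for $\widehat V$ is itself an instance of \eqref{eq:general}. Fix the observed values and put them in uniformly random order, which produces an exchangeable sequence. In the observed sample, $\sum_jh(X_j,X_i)=u_i-v_i$ and $\sum_jh(X_j,X_i)^2=u_i+v_i$. Writing $\E^*$ for moments of the reordered sequence, we thus have
\[
n(n-1)\,\E^*(h_{21}^2)=2U,\qquad n(n-1)(n-2)\,\E^*(h_{21}h_{31})=\sum_{i=1}^n(u_i-v_i)^2-2U.
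\]
Substitution in \eqref{eq:general} gives $\E^*(S_{\rm ex}^2)=\widehat V$. So $\widehat V$ is the exact permutation variance of the score, whatever the pattern of partial ties. (This can also be read from the general formula of \citet{daniels}.) Under $H_0$, random reordering leaves the distribution of the sample unchanged, and hence $\E(\widehat V)=\Var(S_{\rm ex})$.

\subsection{Contiguous alternatives}
We turn to the second theorem of \citet{ncj}. Let $Z_1,Z_2,\ldots$ be iid, fix $\lambda\in\R$, and let
\[
X_i=Z_i+\lambda\,i\,n^{-3/2},\qquad i=1,\ldots,n.
\]
Let $G$ be the distribution function of the symmetric variable $W=Z_2-Z_1$. Write $\rho=\alpha_-+\alpha_+-2\beta$, with the constants computed for the $Z_i$.

We assume that $G$ has a finite derivative $g(d)$ at the point $d$. This covers the setting of \citet{ncj}, where $Z_1$ has a density $f$ with $\int f^2<\infty$. Indeed, $W$ then has the density $g(z)=\int f(x+z)f(x)\,dx$, which is continuous because translation is continuous in $L^2$. The condition $\rho>0$ is implicit in their statement, since the limit is otherwise undefined.

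\begin{thm}\label{thm:limit}
If $G'(d)=g(d)$ exists and $\rho>0$, then as $n\to\infty$,
\[
T\longrightarrow N\left(\frac{\lambda g(d)}{\sqrt{3(\alpha_-+\alpha_+-2\beta)}},\,1\right)\quad\mbox{in distribution.}
\]
\end{thm}
{\bf Proof:} Let $S_X$ and $S_Z$ be the scores of the two samples. We consider $S_Z$, $S_X-S_Z$ and $\widehat V$ in turn.

Put $\varphi(z)=\E(h(Z_1,z))$, so that $|\varphi|\leq1$. Antisymmetry gives $\E(\varphi(Z_1))=0$, and conditioning on $Z_1$ gives $\rho=\E(h(Z_2,Z_1)h(Z_3,Z_1))=\E(\varphi(Z_1)^2)$. The kernel $r(x,y)=h(x,y)-\varphi(y)+\varphi(x)$ is bounded and antisymmetric, and $\E(r(Z_1,z))=0$ for every $z$. When \eqref{eq:general} is applied to $r$ and the $Z_i$, its last term therefore vanishes, and $\sum_{i<j}r(Z_i,Z_j)$ has second moment $O(n^2)$. Hence
\[
S_Z=\sum_{i=1}^n(2i-n-1)\varphi(Z_i)+O_p(n).
\]
The summands are independent, centered and bounded by $n=o(n^{3/2})$, and their variances add up to $\rho(n^3-n)/3$. By Lindeberg's central limit theorem,
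\begin{equation}\label{eq:null}
n^{-3/2}S_Z\longrightarrow N(0,\rho/3)\quad\mbox{in distribution.}
\end{equation}

Next, $S_X-S_Z=\sum_{i<j}\Delta_{ij}$, where $\Delta_{ij}=h(X_i,X_j)-h(Z_i,Z_j)$. We have $|\Delta_{ij}|\leq2$, and $\Delta_{ij}=0$ unless $Z_j-Z_i$ lies within $|\lambda|n^{-1/2}$ of $d$ or $-d$. Since $W$ is symmetric and $G$ is continuous at $d$, neither point is an atom of $W$. Consequently,
\[
\varepsilon_n:=\max_{i\neq j}\sqrt{\E(\Delta_{ij}^2)}\longrightarrow0.
\]
Terms with disjoint index pairs are independent, and each pair meets fewer than $2n$ pairs, so $\Var(S_X-S_Z)\leq n^3\varepsilon_n^2$ by the Cauchy-Schwarz inequality. With $t=\lambda(j-i)n^{-3/2}$, the symmetry of $W$ gives
\[
\E(\Delta_{ij})=\P(W+t>d)-\P(W+t<-d)=G(d+t)-G(d-t)=2t\,(g(d)+o(1)).
\]
This holds uniformly in $i<j$, because $|t|\leq|\lambda|n^{-1/2}$. As $\sum_{i<j}(j-i)=(n^3-n)/6$, Chebyshev's inequality yields
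\begin{equation}\label{eq:shift}
n^{-3/2}(S_X-S_Z)\longrightarrow\lambda g(d)/3\quad\mbox{in probability.}
\end{equation}

Finally, consider
\[
A_i=\frac{u_i-v_i}{n-1}=\frac1{n-1}\sum_{j\neq i}\left(h(Z_j,Z_i)+\Delta_{ji}\right).
\]
Given $Z_i$, the variables $h(Z_j,Z_i)$ with $j\neq i$ are iid, with mean $\varphi(Z_i)$ and variance at most $1$. Since $A_i$ and $\varphi(Z_i)$ both lie in $[-1,1]$, it follows that
\[
\E\left|A_i^2-\varphi(Z_i)^2\right|\leq2\,\E\left|A_i-\varphi(Z_i)\right|\leq2(n-1)^{-1/2}+2\varepsilon_n.
\]
The law of large numbers for $\varphi(Z_i)^2$ now shows that $n^{-1}\sum_iA_i^2\to\rho$ in probability. As $U\leq n^2$, we get
\begin{equation}\label{eq:den}
n^{-3}\widehat V\longrightarrow\rho/3\quad\mbox{in probability.}
\end{equation}
The theorem follows from \eqref{eq:null}, \eqref{eq:shift}, \eqref{eq:den} and Slutsky's lemma. \hfill$\Box$

\section{Application}\label{sec:app}
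Table \ref{tab:ex} shows the ten blood pressure readings that \citet{ncj} use to introduce partial ties, with their choice $d=0.6$. The value $95.2$ is tied with both $94.9$ and $95.8$, which are not tied with each other.

\begin{table}[h]
\caption{Contributions to the score and to its variance, for $d=0.6$}\label{tab:ex}
\centering
\begin{tabular}{lrrrrrrrrrr}
\hline
$k$ & 1&2&3&4&5&6&7&8&9&10\\
\hline
$X_k$ & 90.9&95.2&98.6&95.8&100.7&94.9&92.8&101.5&99.0&98.7\\
$D_k$ & 0&1&2&0&4&$-2$&$-4$&7&3&3\\
$u_k$ & 0&2&5&3&8&2&1&9&5&5\\
$v_k$ & 9&5&2&5&1&6&8&0&2&2\\
\hline
\end{tabular}
\end{table}

The first nine readings have score $11$ and the tenth contributes $3$, so $S_{\rm ex}=14$. Had the tenth reading come first, the score would have been $11-3=8$. The mean square over these two orders is $\frac12(14^2+8^2)=11^2+3^2$, which is the step taken in \eqref{eq:step}. Furthermore, $U=40$ and $\sum_k(u_k-v_k)^2=316$. By Section \ref{sec:est}, the variance of the score over all $10!$ orders is exactly $356/3\approx118.7$, against $125$ for the classical score.

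\section{Discussion}\label{sec:disc}
The proof of Theorem \ref{thm:var} uses one rearrangement of the sample, the identity $\frac12\{(a+b)^2+(a-b)^2\}=a^2+b^2$, and the second moment of a sum of exchangeable terms.

The proof of \citet{ncj} divides the quadruples of indices into six classes, counts each class and finds the expectation on each. However such an expansion is organized, it has to deal with disjoint pairs and with overlapping pairs of both signs. Here all products of terms from different increments disappear at once in \eqref{eq:step}, and the cross products that remain are all of one kind. A proof by projection has to introduce $\varphi$ and $r$, check their orthogonality relations using independence, and compute and recombine the variances of two parts. None of this is needed for Theorem \ref{thm:var}. The argument of \citet{valz} needs the distribution of the inversion vector and is confined to untied data, while that of \citet{lindqvist} goes through the enumeration of sequences over a finite alphabet. Our proof shares their idea of adding one observation at a time, but requires no distribution to be computed.

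The simplification we claim concerns Theorem \ref{thm:var}. In Theorem \ref{thm:limit}, the comparison of the samples $X$ and $Z$ and the calculation of the mean follow \citet{ncj}. The limit \eqref{eq:null} is a known one \citep[Theorem 3.1]{janson}, derived here by Hoeffding's projection with \eqref{eq:general} controlling the remainder. We included this limit and the bound on $\Var(S_X-S_Z)$, both of which are left implicit in the original argument, so that the proof is self-contained.

\end{document}
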